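\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\xt}{\widetilde{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\soft}{\mathrm{S}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Optimal integral control of the proximal gradient method:\\ the exact support overshoot in sparse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On their way to a sparse minimizer, gradient-based methods activate variables that do not belong to its support. We determine exactly how many of these false alarms are unavoidable. For smooth, strongly convex costs with condition number $\kappa$ and a $k$-sparse minimizer, the minimax number over all deterministic first-order methods is $\lfloor k(\kappa-1)^2/(4\kappa)\rfloor$. It is attained by iterative soft thresholding with a feedback law in which each threshold integrates the square of its own partial derivative. The closed loop converges linearly and without bias, tolerates noise, and needs only restricted strong convexity. In compressed sensing, it succeeds under the restricted isometry condition $\delta_N<\sqrt{1-k/N}$, for any $N>k$, and activates fewer than $N$ variables. This condition contains the sharp bounds of both orthogonal matching pursuit and $\ell_1$ minimization. For costs without a sparse minimizer, an accelerated version competes with the best $k$-sparse vector by activating any number of variables above $\kappa k$, and no method can do so with fewer than $\kappa k$. Within a factor $1+\eps$ of either limit, $O(\sqrt{\kappa}/\eps)$ gradients per digit of accuracy suffice.
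\end{abstract}

\section{Introduction}\label{sec:IN}
A sparse model is useful because its support says which variables matter. When the model is computed iteratively, the supports of the intermediate estimates matter too. They determine which columns of the Hessian must be formed and, in monitoring applications, which components are reported as faulty or attacked.

The standard iteration is the proximal gradient method for $\ell_1$ regularization, or ISTA \cite{dau04}. With a constant threshold its limit is biased, and with a small one its transient is far from sparse. Cerone, Fosson, Re and Regruto \cite{cer25} proposed to treat the vector of thresholds as a control input and to drive the gradient to zero by integral action. They prove that their algorithm, I-ISTA, is unbiased for well-conditioned, strongly convex costs. In simulations they observe something more: it reaches the correct support without passing through false positives. They leave open the analysis without strong convexity, the effect of noise, and the design of better controllers. See \cite{bal26} for a recent account of this line of work.

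Their observation suggests a question that is classical in control. How much overshoot is imposed by the plant, whatever the controller, and which controller achieves the minimum? Here the overshoot is the total number of variables outside the true support that are ever activated.

This work makes three contributions. The first is an exact answer. On the class of costs considered in \cite{cer25}, with condition number $\kappa$ and a $k$-sparse minimizer, the smallest overshoot that a deterministic first-order method can guarantee is
\begin{equation}\label{law}
\left\lfloor k\,\frac{(\kappa-1)^2}{4\kappa}\right\rfloor ,
\end{equation}
and ISTA attains it under a suitable integral law. In contrast, the Lasso path, which uses one threshold for all variables, can have overshoot of order $k\log^2k$ for every fixed $\kappa>1$.

The second is a convergence theory for this law in underdetermined and noisy problems. It gives a single-loop thresholding algorithm that works up to the sharp restricted isometry bound of $\ell_1$ minimization, for example $\delta_{2k}<1/\sqrt2$.

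The third concerns costs that have no sparse minimizer, where the goal is to match the best $k$-sparse vector. The critical number of variables is then $\kappa k$. The same law with momentum comes within a factor $1+\eps$ of it, in a number of iterations that scales as $\sqrt\kappa$.

Sec.~\ref{sec:PS} formulates the two problems and Sec.~\ref{sec:PA} introduces the controller. Sec.~\ref{sec:CA} contains the upper bounds and Sec.~\ref{sec:OP} the matching lower bounds. Sec.~\ref{sec:EX} treats two examples, and Sec.~\ref{sec:C} concludes.

\section{Problem Statement}\label{sec:PS}
Let $f:\R^n\to\R$ be differentiable. We write $\|\cdot\|$ for the Euclidean and spectral norms and $(a)_+=\max\{a,0\}$. For $T\subseteq\{1,\dots,n\}$, $\R^T$ is the subspace of vectors supported in $T$, $x_T$ is the projection of $x$ onto it, $\nabla_Tf=(\nabla f)_T$, and $\one_T$ is the indicator vector. The target $\xt$ belongs to $\R^\Omega$, where $|\Omega|=k\ge1$. Given constants $0<\mu\le\beta$ of strong convexity and smoothness, we set
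\[
\kappa=\frac\beta\mu,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad M=\frac1{1-\delta^2}=\frac{(\kappa+1)^2}{4\kappa}.
\]

A \emph{first-order method} generates a sequence of points, each an arbitrary function of the values and gradients of $f$ at the previous ones. The sequence includes every point at which the method evaluates $f$ or $\nabla f$, and every estimate that it reports. The method may know $\mu$, $\beta$ and $k$, and its memory and computation are unrestricted. It is deterministic unless stated otherwise. A variable is \emph{activated} if it is nonzero at some point of the sequence.

The class contains ISTA with any feedback law on the thresholds $\lambda(t)\in\R^n_+$,
\begin{equation}\label{ISTA}
x(t+1)=\soft_{\tau\lambda(t)}\big(x(t)-\tau\nabla f(x(t))\big),\qquad
\soft_{\tau\lambda}(z)_i=\sign(z_i)\,(|z_i|-\tau\lambda_i)_+ .
\end{equation}
It also contains momentum variants, hard thresholding, and greedy and working-set methods driven by gradients.

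\begin{problem}\label{P1}
Suppose that $f$ has a minimizer $\xt$ with support $\Omega$, and call an activated variable outside $\Omega$ a \emph{false alarm}. Find a method that converges to $\xt$ with the smallest worst-case number of false alarms.
\end{problem}

\begin{problem}\label{P2}
Make no assumption on the minimizers of $f$. Given $\eta>0$, find $x$ such that $f(x)\le f(\xt)+\eta$ for every $k$-sparse $\xt$, while activating as few variables as possible.
\end{problem}

Both counts are cumulative over the whole run. They therefore also bound the support of each iterate.

\subsection{Related literature}
For $f(x)=\frac12\|Ax-y\|^2$, guarantees are usually stated through the restricted isometry constant $\delta_N=\max_{|T|\le N}\|A_T^\top A_T-I\|$. Orthogonal matching pursuit (OMP) raises no false alarm if $\delta_{k+1}<1/\sqrt{k+1}$, and this is sharp for OMP \cite{mo15}. With false alarms allowed, it succeeds in $30k$ steps if $\delta_{31k}<1/3$, and in $O(k\kappa\log\kappa)$ steps for a large restricted condition number $\kappa$ \cite{zha11}. About $2.8k$ steps suffice if the isometry constant is very small \cite{wan16}. For $\ell_1$ minimization, $\delta_N<\sqrt{1-k/N}$ is sufficient and sharp when $N\ge4k/3$ \cite{cai14}, but this says nothing about the transient of a solver. Iterative hard thresholding is known to work if $\delta_{3k}<(\sqrt5-1)/2$ \cite{zhao23}. Proximal gradient homotopy \cite{xia13} and its accelerated form \cite{lin15} keep each iterate sparse under restricted eigenvalue conditions; those bounds concern one iterate at a time. Early false positives of the Lasso under random designs are studied in \cite{su17,su18}.

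For Problem~\ref{P2}, greedy selection returns $O(\kappa k\log(1/\eta))$ nonzeros \cite{sha10} and hard thresholding returns $O(\kappa^2k)$ \cite{jai14}. Liu and Barber \cite{liu20} show that the best memoryless thresholding operator, run from an arbitrary initial point, needs about $(2\kappa-1)k$. Axiotis and Sviridenko \cite{axi21,axi22} obtain $O(\kappa k)$ by adaptive regularization. The methods of \cite{liu20,axi22} take $O(\kappa\log(1/\eta))$ iterations. The condition number as a computational barrier is the subject of \cite{lin26}.

Several ingredients of our controller have antecedents. Integral action on the thresholds is the idea of \cite{cer25}. Bregman iterations activate a variable when its integrated, signed partial derivative reaches a given level \cite{osh16}. Sums of squared partial derivatives set the stepsizes of AdaGrad \cite{duc11}. The method of \cite{axi22} gradually removes coordinatewise ridge weights according to the squared entries of the iterate. Finally, giving a control action a finite energy budget is the principle of energy tanks in passivity-based control \cite{fra11}.

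\section{Proposed approach}\label{sec:PA}
I-ISTA updates the thresholds by $\lambda(t+1)=(1-\alpha)\lambda(t)+k_I\nabla f(x(t))$, with leakage $\alpha$ and gain $k_I$. We keep the leaky integrator, apply it to the \emph{squares} of the thresholds and of the partial derivatives, and saturate it at zero. Given $\rho\in(0,1)$ and $\lambda_0>0$, we start from $x(0)=0$ and $\lambda_i(0)=\lambda_0$, write $g(t)=\nabla f(x(t))$, and iterate
\begin{equation}\label{E}
\left\{\begin{aligned}
x(t+1)&=\soft_{\tau\lambda(t)}\big(x(t)-\tau g(t)\big),\\
\lambda_i(t+1)^2&=\rho^2\big(\lambda_i(t)^2-g_i(t)^2\big)_+,\qquad i=1,\dots,n.
\end{aligned}\right.
\end{equation}
We call \eqref{E} E-ISTA, for energy. It adds $O(n)$ operations and $n$ stored numbers to an ISTA step.

To see how it works, define the set of exhausted thresholds and the part of the gradient that the thresholds hold back:
\[
J(t)=\{i:\lambda_i(t)=0\},\qquad d_i(t)=\sign(g_i(t))\min\{|g_i(t)|,\lambda_i(t)\}.
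\]

\begin{lemma}\label{lem:tank}
The sets $J(t)$ are nondecreasing and $x(t)\in\R^{J(t)}$. Moreover, for every $i$ and $t$,
\begin{gather}
x(t+1)=x(t)-\tau\big(g(t)-d(t)\big),\qquad d_i(t)\,x_i(t+1)\le0,\label{step}\\
\sum_{l<t}\rho^{-2l}d_i(l)^2=\lambda_0^2-\rho^{-2t}\lambda_i(t)^2.\label{budget}
\end{gather}
\end{lemma}
\begin{proof}
We use induction on $t$. If $i\in J(t)$, then $d_i(t)=0$, $i\in J(t+1)$, and \eqref{step} is immediate. If $i\notin J(t)$, then $x_i(t)=0$, so $x_i(t+1)=-\tau(g_i(t)-d_i(t))$. This is nonzero only if $|g_i(t)|>\lambda_i(t)$. In that case its sign is opposite to that of $d_i(t)$, and $i\in J(t+1)$. Finally, the control law reads
\begin{equation}\label{tank}
\lambda_i(t+1)^2=\rho^2\big(\lambda_i(t)^2-d_i(t)^2\big),
\end{equation}
which telescopes to \eqref{budget}.
\end{proof}

Thus E-ISTA is gradient descent perturbed by $d$. By \eqref{budget}, the $k$ true variables inject a weighted energy of at most $k\lambda_0^2$, whereas each false alarm absorbs exactly $\lambda_0^2$. Counting false alarms reduces to bounding an $\ell_2$ gain.

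\section{Convergence analysis}\label{sec:CA}
We need curvature bounds only on sparse subspaces.

\begin{assumption}[of order $N$]\label{ass}
For every $T$ with $|T|\le N$, the restriction of $f$ to $\R^T$ is $\mu$-strongly convex and $\beta$-smooth.
\end{assumption}

A $\mu$-strongly convex and $\beta$-smooth function satisfies it at every order. An underdetermined least-squares cost with $\delta_N<1$ satisfies it with $\mu=1-\delta_N$ and $\beta=1+\delta_N$.

We use two standard consequences; see \cite[Sec.~2.1]{nes04}. For $|T|\le N$ and $x,z\in\R^T$, with $G=\nabla_Tf(x)-\nabla_Tf(z)$,
\begin{gather}
\|x-z-\tau G\|\le\sigma\|x-z\|,\qquad \sigma=\max\{|1-\tau\mu|,|1-\tau\beta|\},\label{contr}\\
(\mu+\beta)\ip{G}{x-z}\ge\|G\|^2+\mu\beta\|x-z\|^2.\label{coco}
\end{gather}
The stepsize $\tau=2/(\mu+\beta)$ gives $\sigma=\delta$.

\subsection{Sparse minimizers and noise}
We measure the noise by $\nu=\max_{|T|\le N}\|\nabla_Tf(\xt)\|$, which vanishes if $\xt$ minimizes $f$.

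\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold at an order $N>k$, and let $\tau>0$ and $\rho\in(0,1)$ satisfy
\begin{equation}\label{cond}
s:=\frac\sigma\rho<\sqrt{1-\frac kN},
\end{equation}
so that $\Delta:=\sqrt{(1-s^2)(N-k)}-s\sqrt k>0$. At every time $t\ge1$ such that
\begin{equation}\label{chi}
\chi:=\sigma\|\xt\|+\frac{\tau\nu\rho^{-t}}{\sqrt{1-\rho^2}}<\tau\lambda_0\Delta,
\end{equation}
E-ISTA satisfies
\begin{equation}\label{concl}
|\Omega\cup J(t)|<N,\qquad \|x(t)-\xt\|\le\frac{2\tau\lambda_0\sqrt N}{\rho-\sigma}\,\rho^t .
\end{equation}
In particular, if $\nabla f(\xt)=0$ and $\lambda_0>\sigma\|\nabla f(0)\|/(\mu\tau\Delta)$, then \eqref{concl} holds for all $t\ge1$.
\end{theorem}

\begin{proof}
We prove \eqref{concl} at the times $r=1,\dots,t$ by induction. We may assume $|\Omega\cup J(r-1)|<N$, which holds for $r=1$ because $J(0)$ is empty. Choose $T$ such that
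\[
\Omega\cup J(r-1)\subseteq T\subseteq\Omega\cup J(r),\qquad |T|=\min\{N,|\Omega\cup J(r)|\},
\]
and let $\Phi=T\setminus\Omega$. For $l\le r$ put $h(l)=(x(l)-\xt)_T$. For $l<r$ put $h^+(l)=h(l+1)$ and, using \eqref{step},
\[
u(l)=h(l)-\tau g_T(l)=h^+(l)-\tau d_T(l).
\]
We estimate $u$ from both sides in the norm $\|u\|_*^2=\sum_{l<r}\rho^{-2l}\|u(l)\|^2$. Write $H=\|h^+\|_*$.

For $l<r$, both $x(l)$ and $\xt$ lie in $\R^T$. Hence \eqref{contr} gives $\|u(l)\|\le\sigma\|h(l)\|+\tau\nu$. Since $\|h\|_*\le\|\xt\|+H/\rho$ and $\sum_{l<r}\rho^{-2l}\le\rho^{-2t}/(1-\rho^2)$, we obtain
\begin{equation}\label{up}
\|u\|_*\le sH+\chi .
\end{equation}

Every $i\in\Phi$ has $\lambda_i(r)=0$. Therefore \eqref{budget} gives $\|d_\Phi\|_*^2=\lambda_0^2|\Phi|$, as well as $\|d_\Omega\|_*^2\le\lambda_0^2k$. On $\Phi$ we have $h_i^+(l)=x_i(l+1)$, whose product with $d_i(l)$ is nonpositive by \eqref{step}. Thus
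\[
\|u_\Phi\|_*^2\ge\|h^+_\Phi\|_*^2+\tau^2\lambda_0^2|\Phi|,\qquad
\|u_\Omega\|_*\ge\|h^+_\Omega\|_*-\tau\lambda_0\sqrt k .
\]
By the second inequality and the triangle inequality in $\R^2$, $H\le(\|h_\Phi^+\|_*^2+\|u_\Omega\|_*^2)^{1/2}+\tau\lambda_0\sqrt k$. Together with the first, this yields
\begin{equation}\label{low}
\|u\|_*^2\ge\tau^2\lambda_0^2|\Phi|+\big(H-\tau\lambda_0\sqrt k\big)_+^2 .
\end{equation}

We apply the Cauchy--Schwarz inequality to \eqref{low} with the unit vector $(\sqrt{1-s^2},s)$ and compare with \eqref{up}:
\[
\tau\lambda_0\sqrt{(1-s^2)|\Phi|}+s\big(H-\tau\lambda_0\sqrt k\big)\le sH+\chi .
\]
The terms in $H$ cancel, and \eqref{chi} gives $\sqrt{(1-s^2)|\Phi|}<s\sqrt k+\Delta$, that is, $|\Phi|<N-k$. Hence $|T|<N$, so $T=\Omega\cup J(r)$ and $h(r)=x(r)-\xt$.

From \eqref{up} and \eqref{low} we also get $(1-s)H\le\tau\lambda_0(\sqrt k+\Delta)\le2\tau\lambda_0\sqrt N$. Since $\|h(r)\|\le\rho^{r-1}H$, the induction is complete. For the last statement, $\nu=0$, and strong convexity on $\R^\Omega$ gives $\|\xt\|\le\|\nabla f(0)\|/\mu$.
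\end{proof}

\begin{remark}\label{rem:rate}
Let $f$ be strongly convex and smooth, with minimizer $\xt$, and let $0<\tau<2/\beta$. Taking $N=\lfloor k/(1-s^2)\rfloor+1$ shows that every rate $\rho\in(\sigma,1)$ is achieved with at most
\[
\left\lfloor\frac{k\sigma^2}{\rho^2-\sigma^2}\right\rfloor
\]
false alarms. The leakage therefore trades settling time against overshoot. There is no restriction on $\kappa$, whereas the condition of \cite[Proposition~1]{cer25} requires $\sigma^2<1/2$.
\end{remark}

\begin{corollary}\label{cor:rip}
Let $f(x)=\frac12\|Ax-y\|^2$ with $y=A\xt+e$, and suppose that for some integer $N>k$
\begin{equation}\label{rip}
\delta_N<\sqrt{1-k/N}.
\end{equation}
Run E-ISTA with $\tau=1$, with $\delta_N/\sqrt{1-k/N}<\rho<1$, and with $\lambda_0$ large enough. If $e=0$, it converges to $\xt$ at rate $\rho$ and activates fewer than $N$ variables. If $\|e\|\le\bar e$ with $\bar e>0$, stop at the last $t$ such that
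\[
\lambda_0\rho^t\ge\lambda_{\min}:=\frac{2\sqrt2\,\bar e}{\Delta\sqrt{1-\rho^2}} .
\]
Then fewer than $N$ variables are activated and $\|x(t)-\xt\|\le C\bar e$, where $C$ depends only on $\delta_N$, $\rho$ and $k/N$.
\end{corollary}
\begin{proof}
Here $\sigma=\delta_N$ and $\nu\le\sqrt{1+\delta_N}\,\|e\|\le\sqrt2\,\|e\|$. The noiseless case is contained in Theorem~\ref{th:main}. Otherwise take $\lambda_0>\max\{2\|\xt\|/\Delta,\lambda_{\min}/\rho\}$. The stopping time is then at least $1$ and satisfies \eqref{chi}. Insert $\lambda_0\rho^t<\lambda_{\min}/\rho$ into \eqref{concl}, and note that $\Delta/\sqrt N$ depends only on $s$ and $k/N$.
\end{proof}

For $N=k+1$, \eqref{rip} is the sharp condition for OMP \cite{mo15}. For $N\ge4k/3$, it is the sharp condition for $\ell_1$ minimization \cite{cai14}. In particular, $\delta_{2k}<1/\sqrt2$ gives exact recovery with fewer than $k$ false alarms.

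\subsection{Acceleration and general costs}
The same control law can be combined with momentum. Fix $\eps\in(0,1)$ and set
\[
q=1/\sqrt\kappa,\qquad\theta=\eps q,\qquad\rho^2=1-\theta .
\]
From $x(0)=v(0)=0$ and $\lambda_i(0)=\lambda_0$, iterate
\begin{equation}\label{AE}
\left\{\begin{aligned}
z(t)&=\frac{x(t)+q\,v(t)}{1+q},\qquad g(t)=\nabla f(z(t)),\\
x(t+1)&=\soft_{\lambda(t)/\beta}\big(z(t)-g(t)/\beta\big),\\
v(t+1)&=(1-\theta)v(t)+\theta z(t)+\big(x(t+1)-z(t)\big)/q,\\
\lambda_i(t+1)^2&=\rho^2\big(\lambda_i(t)^2-g_i(t)^2\big)_+ .
\end{aligned}\right.
\end{equation}
With zero thresholds and $\eps=1$, this is Nesterov's method \cite{nes04}. A similar damping factor is used for quasar-convex costs in \cite{hin20}. We define $J(t)$ and $d(t)$ as before. The proof of Lemma~\ref{lem:tank} shows that $x(t),v(t),z(t)\in\R^{J(t)}$ and that \eqref{tank} holds.

Given a budget $N$ and a horizon $t_f\ge1$, the run selects a \emph{working set} $P$ as follows.
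\begin{itemize}
\item If $|J(t_f)|<N$, then $P=J(t_f)$.
\item Otherwise, we stop at the first $t$ such that $|J(t+1)|\ge N$, without forming $x(t+1)$. Then $P$ consists of $J(t)$ and the $N-|J(t)|$ other indices with the largest ratios $|g_i(t)|/\lambda_i(t)$.
\end{itemize}
In both cases $|P|\le N$, and all the points generated lie in $\R^P$.

\begin{theorem}\label{th:acc}
Let $K\in\{M,\kappa\}$ and $\Gamma=K/(1-\eps)^2$. Let $N>\Gamma k$ be an integer, let Assumption~\ref{ass} hold at order $N+k$, and set
\[
\lambda_0^2>\frac{4\kappa^{3/2}\|\nabla f(0)\|^2}{(1-\eps)(N-\Gamma k)},\qquad
\eta(t)=\frac{N\lambda_0^2}{\beta}\Big(1-\frac{\eps}{\sqrt\kappa}\Big)^{t-1}.
\]
\begin{enumerate}
\item[(a)] If $K=M$ and $\nabla f(\xt)=0$, then $|J(t)|<N$ and $f(x(t))\le f(\xt)+\eta(t)$ for all $t\ge1$.
\item[(b)] If $K=\kappa$, then $\min_{x\in\R^P}f(x)\le f(\xt)+\eta(t_f)$ for every $k$-sparse $\xt$.
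\end{enumerate}
\end{theorem}

The proof uses a dissipation inequality for Nesterov's Lyapunov function. Write $\varphi=f-f(\xt)$ and $V(x,v)=\varphi(x)+\frac\mu2\|v-\xt\|^2$.

\begin{lemma}\label{lem:diss}
Let Assumption~\ref{ass} hold at order $N+k$ and let $|P|\le N$. Consider one step $(x,v)\mapsto(x^+,v^+)$ of \eqref{AE}, with any thresholds $\lambda\ge0$ that vanish on the supports of $x$ and $v$. Suppose that $x,v,x^+\in\R^P$ and that, for some $a,b>0$,
\begin{equation}\label{sector}
\ip{g}{z-\xt}\ge a\|g_P\|^2+b\|z-\xt\|^2 .
\end{equation}
Then, with $c=q(1-\eps)a$ and $\Gamma=1/(4ab(1-\eps)^2)$,
\begin{equation}\label{diss}
V(x^+,v^+)\le\rho^2V(x,v)-c\big(\|d_P\|^2-\Gamma\|d_\Omega\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $p=g-d$ and $h=z-\xt$. The vector $d$ vanishes on the supports of $x$, $v$ and $z$. Also $x^+=z-p/\beta$ and $\ip gp\ge\|p\|^2$. Smoothness and then convexity on $\R^P$ give
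\[
\varphi(x^+)\le\varphi(z)-\frac{\|p\|^2}{2\beta}
\le\theta\varphi(z)+(1-\theta)\big(\varphi(x)+\ip p{z-x}\big)-\frac{\|p\|^2}{2\beta}.
\]
Next, $v^+-\xt=(1-\theta)(v-\xt)+\theta h-p/(\beta q)$ and $\mu=\beta q^2$. Expanding the square and using its convexity,
\[
\frac\mu2\|v^+-\xt\|^2\le(1-\theta)\frac\mu2\|v-\xt\|^2+\theta\frac\mu2\|h\|^2-q\ip p{h+(1-\theta)(v-z)}+\frac{\|p\|^2}{2\beta}.
\]
Since $z-x=q(v-z)$, the sum of the two inequalities is
\begin{equation}\label{nest}
V(x^+,v^+)\le(1-\theta)V(x,v)+\theta\Big(\varphi(z)+\frac\mu2\|h\|^2\Big)-q\ip ph .
\end{equation}
Strong convexity on $\R^{P\cup\Omega}$ gives
\begin{equation}\label{sc}
\ip gh\ge\varphi(z)+\frac\mu2\|h\|^2 .
\end{equation}
Take $\eps$ times \eqref{sc} plus $1-\eps$ times \eqref{sector}, use $\|g_P\|\ge\|d_P\|$, and subtract
\[
\ip dh=\ip{d_\Omega}{h}\le(1-\eps)b\|h\|^2+\frac{\|d_\Omega\|^2}{4(1-\eps)b}.
\]
The result is $\ip ph\ge\eps(\varphi(z)+\frac\mu2\|h\|^2)+(1-\eps)a(\|d_P\|^2-\Gamma\|d_\Omega\|^2)$. Substituting into \eqref{nest} proves \eqref{diss}, because $\theta=\eps q$.
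\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:acc}]
Fix $t_f$ and the corresponding $P$. We first reduce both cases to the following situation: $\varphi\ge0$ on $\R^P$, and \eqref{sector} holds for all $z\in\R^P$ and $g=\nabla f(z)$, with $1/(4ab)=K$ and $1/(2\beta)\le a\le1/\beta$.

In case (a), this follows from convexity and \eqref{coco} on $\R^{P\cup\Omega}$, with $a=1/(\mu+\beta)$ and $b=\mu\beta/(\mu+\beta)$. In case (b), there is nothing to prove unless $\varphi\ge0$ on $\R^P$. Then smoothness gives
\[
\varphi(z)\ge\varphi(z-g_P/\beta)+\frac{\|g_P\|^2}{2\beta}\ge\frac{\|g_P\|^2}{2\beta},
\]
and \eqref{sc} yields \eqref{sector} with $a=1/(2\beta)$ and $b=\mu/2$.

Write $V(t)=V(x(t),v(t))$ and define
\[
W(t)=\rho^2V(t)+c\big(\Gamma\|\lambda_\Omega(t)\|^2-\|\lambda_P(t)\|^2\big).
\]
By \eqref{tank} and \eqref{diss}, $W(t+1)\le\rho^2W(t)$ whenever $J(t+1)\subseteq P$.

From $\varphi(0)\ge0$ and \eqref{sc} at $z=0$, we have $\frac\mu2\|\xt\|^2\le V(0)\le\|\nabla f(0)\|\,\|\xt\|$. Hence
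\[
V(0)\le2\|\nabla f(0)\|^2/\mu<c\lambda_0^2(N-\Gamma k),
\]
where we used the choice of $\lambda_0$ and $c\ge q(1-\eps)/(2\beta)$. Consequently,
\begin{equation}\label{W0}
W(0)<c\lambda_0^2\,(N-|P|).
\end{equation}

Suppose that the budget stops the run at time $t$. Then $|P|=N$, so $W(t)<0$ by \eqref{W0}. Let $r\ge1$ be the smallest ratio $|g_i(t)|/\lambda_i(t)$ on $P\setminus J(t)$. Consider a fictitious step from $(x(t),v(t))$ with thresholds $r\lambda(t)$. Its result lies in $\R^P$, and its vector $d$ satisfies $|d_i|\le r\lambda_i(t)$ for all $i$, with equality on $P$. Lemma~\ref{lem:diss} gives
\[
0\le\rho^2V(t)+cr^2\big(\Gamma\|\lambda_\Omega(t)\|^2-\|\lambda_P(t)\|^2\big)\le r^2W(t),
\]
since $V\ge0$ on $\R^P\times\R^P$ and $r\ge1$. This is a contradiction.

Therefore $|J(t_f)|<N$, $P=J(t_f)$ and $\lambda_P(t_f)=0$. It follows that
\[
\rho^2\varphi(x(t_f))\le W(t_f)\le\rho^{2t_f}cN\lambda_0^2 .
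\]
Since $c\le1/\beta$ and $t_f$ is arbitrary, both statements follow.
\end{proof}

\begin{remark}\label{rem:count}
In case (b), we finish by running Nesterov's method on $\R^P$, which activates no variable outside $P$. With $\eps\le1/2$, $N=\lceil(1+\eps)\Gamma k\rceil$ and $\lambda_0$ within a constant factor of its lower bound, both cases reach accuracy $\eta$ after
\[
O\!\left(\frac{\sqrt\kappa}{\eps}\,\log\Big(2+\frac{\kappa\|\nabla f(0)\|^2}{\eps\mu\eta}\Big)\right)
\]
gradient evaluations. For large $k$, order $\sqrt\kappa\log(1/\eta)$ evaluations are necessary even if the support is known \cite{nem83}. Acceleration thus costs only a factor $1+O(\eps)$ in the number of variables.
\end{remark}

\section{Optimality}\label{sec:OP}
We now show that the numbers $Mk$ and $\kappa k$ cannot be improved by any first-order method. Let $\mathcal F_{\mu,\beta}$ be the class of $\mu$-strongly convex, $\beta$-smooth functions on $\R^n$. The arguments use a resisting oracle in the sense of \cite{nem83}. As in the extremal examples for OMP \cite{mo15}, true and false variables start with equal partial derivatives. Here they also remain indistinguishable until a true variable is activated.

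\begin{theorem}\label{th:opt}
Let $n\ge\lfloor Mk\rfloor$, and consider the functions in $\mathcal F_{\mu,\beta}$ whose minimizer has $k$ nonzero entries. Among the first-order methods that converge to the minimizer of every such function, the smallest worst-case number of false alarms is
\[
\lfloor Mk\rfloor-k=\left\lfloor k\,\frac{(\kappa-1)^2}{4\kappa}\right\rfloor .
\]
E-ISTA attains it with linear convergence. The lower bound already holds for quadratic costs.
\end{theorem}
\begin{proof}
For the upper bound, take $\tau=2/(\mu+\beta)$ and $N=\lfloor Mk\rfloor+1$. Then $\sigma^2=1-1/M<1-k/N$, so \eqref{cond} holds for $\rho$ close to $1$. The last statement of Theorem~\ref{th:main} applies, with $\lambda_0$ computed from $\nabla f(0)$.

For the lower bound, let $L=\lfloor Mk\rfloor$, $\gamma=(\mu+\beta)/2$ and $w=\one_{\{1,\dots,L\}}/\sqrt L$. For each $\Omega\subseteq\{1,\dots,L\}$ of size $k$, put $u=\one_\Omega/\sqrt k$ and
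\[
f_0(x)=\frac\gamma2\Big(\|x\|^2+\big(\ip wx-k/\sqrt L\big)^2\Big),\qquad
f_\Omega(x)=f_0(x)-\frac\gamma2\ip ux^2 .
\]
The Hessian of $f_\Omega$ is $\gamma(I+ww^\top-uu^\top)$. Since $u$ and $w$ are unit vectors,
\[
\|ww^\top-uu^\top\|=\sqrt{1-\ip uw^2}=\sqrt{1-k/L}\le\delta .
\]
Thus $f_\Omega\in\mathcal F_{\mu,\beta}$. Its gradient vanishes at $\one_\Omega$, which is therefore its minimizer. At every point with $x_\Omega=0$, the value and the gradient of $f_\Omega$ equal those of $f_0$.

Run the method on $f_0$. Order the indices $1,\dots,L$ by the time of their first activation, which may be infinite, and break ties arbitrarily. Let $\Omega$ consist of the last $k$ indices, and let $t^*$ be the earliest activation time in $\Omega$. The runs on $f_0$ and $f_\Omega$ generate the same points up to and including time $t^*$. Convergence to $\one_\Omega$ forces $t^*<\infty$. By that time, all the other $L-k$ indices have been activated.
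\end{proof}

In particular, convergence without any overshoot can be guaranteed if and only if $k(\kappa-1)^2<4\kappa$.

\begin{remark}\label{rem:rand}
For large $\kappa$, randomization can save at most about a factor of two. Let $n\ge k\lfloor M\rfloor$ and take the sum, on disjoint blocks, of $k$ copies of the construction with sparsity one. Draw the hidden indices independently and uniformly. Conditionally on the random seed and on the other blocks, the variables of a block are activated in a fixed order until its hidden index is reached. Hence a method that converges almost surely raises at least $k(\lfloor M\rfloor-1)/2$ false alarms on average.
\end{remark}

\begin{theorem}\label{th:opt2}
Let $n\ge N+k$. If $N>\kappa k$, then Problem~\ref{P2} can be solved on $\mathcal F_{\mu,\beta}$, for every $\eta>0$, by activating at most $N$ variables. If $N<\kappa k$, then no first-order method that activates at most $N$ variables solves it on $\mathcal F_{\mu,\beta}$, for any $\eta>0$.
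\end{theorem}
\begin{proof}
If $N>\kappa k$, choose $\eps$ so small that $N>\kappa k/(1-\eps)^2$, apply Theorem~\ref{th:acc}(b), and then minimize over $\R^P$ to the required accuracy.

If $N<\kappa k$, take $\alpha>0$ and consider
\[
f_0(x)=\frac\beta2\|x\|^2-\alpha\sum_{i=1}^nx_i,\qquad f_\Omega(x)=f_0(x)-\frac{\beta-\mu}2\|x_\Omega\|^2 .
\]
These functions belong to $\mathcal F_{\mu,\beta}$, and their values and gradients agree wherever $x_\Omega=0$. Choose $\Omega$ of size $k$, disjoint from the variables activated in the run on $f_0$. The run on $f_\Omega$ is then identical, and all its points have cost at least $-N\alpha^2/(2\beta)$. The $k$-sparse vector $\alpha\one_\Omega/\mu$ has cost $-k\alpha^2/(2\mu)$. The gap $\alpha^2(\kappa k-N)/(2\beta)$ exceeds $\eta$ for large $\alpha$.
\end{proof}

If $\Omega$ is drawn uniformly in this proof, a randomized method with $N<\kappa k$ succeeds with probability at most $Nk/n$.

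\section{Examples}\label{sec:EX}
The first example shows that a single threshold does not attain \eqref{law} by following the Lasso path. The second concerns the random matrices used in the experiments of \cite{cer25}.

\subsection{Strongly convex case: the Lasso path}
Let $x^\lambda$ minimize $f(x)+\lambda\|x\|_1$ for a scalar $\lambda>0$. This is the path that ISTA tracks when one common threshold is lowered slowly. The following construction adapts Menshov's example of an orthogonal series with large partial sums \cite{kas89}.

\begin{proposition}\label{prop:lasso}
Fix $\kappa>1$ and let $\delta_0=\min\{\delta,1/3\}$. For all large $k$, there are $n$ and a quadratic $f\in\mathcal F_{\mu,\beta}$, whose minimizer has support $\Omega$ of size $k$, such that at least $\delta_0^2\,k\log^2k/100$ variables outside $\Omega$ are nonzero somewhere on the path $(x^\lambda)_{\lambda>0}$.
\end{proposition}
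\begin{proof}
By scaling, assume $\mu+\beta=2$. Let $L=\lfloor k/2\rfloor$ and $\psi(j)=\sum_{l=|j|+1}^L1/l$ for $j\in\mathbb Z$. Let $B_0$ be the matrix with rows $j=L,\dots,k$, columns $i=1,\dots,k$, and entries $\psi(j-i)-\psi(j-i+1)$. The first $r$ entries of row $j$ sum to $\psi(j-r)$.

The matrix $B_0$ is a submatrix of a convolution operator whose symbol has modulus
\[
2\Big|\sum_{l=1}^L\frac{\sin((l-\frac12)\omega)}l\Big|
\le2\Big|\sum_{l=1}^L\frac{\sin l\omega}l\Big|+2\Big|\sin\frac\omega2\sum_{l=1}^L\frac{\cos l\omega}l\Big|\le4+2 .
\]
Here we used the classical bound on the sine sum and Abel summation. Hence $\|B_0\|\le6$.

Put $\xi=\psi(0)-\frac12$ and $R=\lfloor\delta_0^2\xi^2/36\rfloor$. Stack $R$ copies of $B_0/\xi$ to form $B$, so that $\|B\|\le\delta_0$. For $Q>1$, define
\[
f(x)=\frac12(x-\xt)^\top(I+E)(x-\xt),\qquad E=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},
\]
where $\xt_i=Q^{-2i}$ for $i\le k$ and $\xt_i=0$ otherwise. Then $f\in\mathcal F_{\mu,\beta}$.

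Fix $r\in\{L,\dots,k\}$ and $\lambda=Q^{-2r-1}$. The vector $z=(x^\lambda-\xt)/\lambda$ is the fixed point of the $\delta_0$-contraction
\[
G(z)=\soft_1(\xt/\lambda-Ez)-\xt/\lambda .
\]
Let $b=\soft_1(B\one_{\{1,\dots,r\}})$. Since $\psi(0)>\xi>\psi(j)\ge0$ for $j\ne0$, the support of $b$ consists exactly of the $R$ copies of row $r$. Put $z^0=(-\one_{\{1,\dots,r\}},b)$. The second block of $G(z^0)$ equals $b$. Its first block is within $\|B^\top b\|+\sqrt k/Q$ of $-\one_{\{1,\dots,r\}}$. Therefore, for large $Q$,
\[
\|z-z^0\|\le\frac{\delta_0\|b\|+\sqrt k/Q}{1-\delta_0}<\|b\| .
\]
So $x^\lambda$ is nonzero on some copy of row $r$, and on all $R$ copies by symmetry and uniqueness. As $r$ varies, this gives at least $Rk/2=(1+o(1))\delta_0^2k\log^2k/72$ variables.
\end{proof}

On the same cost, E-ISTA raises at most $k(\kappa-1)^2/(4\kappa)$ false alarms. The ratio of the two counts is unbounded as $k$ grows.

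\subsection{Non-strongly convex case: Gaussian measurements}
Let $A\in\R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, let $\xt$ be fixed with support $\Omega$, and let $f(x)=\frac12\|A(x-\xt)\|^2$. The next result shows that E-ISTA has no overshoot at all with the number of measurements known for support recovery by the Lasso \cite{wai09} and by OMP \cite{fle12}.

\begin{proposition}\label{prop:gauss}
For every $\zeta>0$ there is $\eps\in(0,1/2)$ with the following property. Fix $\tau\in(0,1]$, $\rho=1-\eps\tau$ and $\lambda_0\ge\|\xt\|/(\eps\tau\sqrt k)$. If $m\ge(2+\zeta)k\log n$, then with probability tending to one as $n\to\infty$, E-ISTA raises no false alarm and converges to $\xt$ at rate $\rho$.
\end{proposition}
\begin{proof}
As in \cite{tro07}, first run the algorithm on the columns $A_\Omega$ alone. Its error $h(t)$ is independent of the other columns $a_j$. Since $k/m\to0$, we have $\|A_\Omega^\top A_\Omega-I\|\le\eps$ with probability tending to one \cite[Ch.~9]{fou13}. On this event, \eqref{step} gives
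\[
\|h(t+1)\|\le(1-\tau+\eps\tau)\|h(t)\|+\tau\|d(t)\| .
\]
Apply the norm $\|\cdot\|_*$ from the proof of Theorem~\ref{th:main}, use \eqref{budget}, and let the horizon tend to infinity. We obtain $\tau(1-2\eps)\|h\|_*\le\|\xt\|+\tau\lambda_0\sqrt k$. Hence $\|h(t)\|=O(\rho^t)$ and
\[
\|A_\Omega h\|_*\le D:=\frac{(1+\eps)^{3/2}}{1-2\eps}\,\lambda_0\sqrt k .
\]
Condition on $A_\Omega$. For $j\notin\Omega$, $\|a_j^\top A_\Omega h\|_*$ is a function of the standard Gaussian vector $\sqrt m\,a_j$, with mean and Lipschitz constant at most $D/\sqrt m$. By Gaussian concentration and a union bound, with probability at least $1-n^{-\eps}$,
\[
\max_{j\notin\Omega}\|a_j^\top A_\Omega h\|_*\le\frac D{\sqrt m}\Big(1+\sqrt{2(1+\eps)\log n}\Big)<\lambda_0 .
\]
The last inequality holds for small $\eps$ and large $n$. By \eqref{budget} and induction on $t$, no threshold outside $\Omega$ is ever exhausted, and the full run coincides with the restricted one.
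\end{proof}

\section{Conclusions}\label{sec:C}
Integral control of the thresholds is an optimal way to limit support overshoot, provided that it integrates squared partial derivatives. The resulting algorithm raises the minimax number of false alarms among all deterministic first-order methods. It converges linearly to the unbiased solution under restricted curvature assumptions and is stable under noise. With momentum, it approaches the optimal number of variables at the accelerated rate, whether or not the cost has a sparse minimizer.

Our upper bounds concern the law \eqref{E}, not the signed law of \cite{cer25}, while the lower bounds apply to both. Two questions remain open: the exact constant in Problem~\ref{P1} for randomized methods, and the best convergence rate compatible with a given overshoot.

\end{document}
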